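# Small formulations and lower bounds for the capacitated dispersion problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known formulations of the capacitated dispersion problem on $n$ nodes use, in the worst case, a constraint for every pair of nodes. We ask how many constraints are needed when only the node variables are integer and every feasible selection must receive its exact objective value. With continuous auxiliary variables, the worst-case answer is $\Theta(n)$: every distance matrix has a formulation with $6n+2$ inequalities, and some need $\lfloor n/2\rfloor-1$. This formulation has exponentially small coefficients. If each coefficient must be, up to sign, a distance or an integer of order $n^2$, then $O(n^{4/3}\log^{1/3}n)$ inequalities suffice. Without auxiliary variables, quadratically many may be necessary. In that setting, for Euclidean instances in fixed dimension $q\ge2$, the worst-case number is $\Theta(n\min\{n,R^q\})$, where $R\ge25$ is the ratio between the upper and lower bounds built into the model. Finally, for squared Euclidean distances in fixed dimension and any fixed $\varepsilon>0$, we give an exact formulation with $O(n)$ nonzero coefficients whose LP bound is at most $1+\varepsilon$ times that of the basic telescopic formulation.

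**KEYWORDS**

dispersion problem, extended formulation, location science, relaxation complexity, telescopic sums

## 1 | INTRODUCTION

Max-min dispersion models describe location decisions in which a plan is judged by its two closest facilities. In the *capacitated dispersion problem* (CDP), introduced in [16], we are given nodes $V=\{1,\dots,n\}$, positive capacities $c_i$, symmetric nonnegative distances $d_{ij}$, and a demand $B$. The feasible selections form the set $X=\{x\in\{0,1\}^n:\sum_i c_ix_i\ge B\}$, and the goal is to maximize over $X$ the dispersion
$$\delta(x)=\min\{d_{ij}: i<j,\ x_i=x_j=1\}.$$

Landete, Peiró and Yaman [13] compare three families of formulations for this problem. The first adapts the model of Kuby [12] and maximizes $m$ subject to $x\in X$ and
$$m\le d_{ij}+D_{\max}(2-x_i-x_j),\qquad \forall i<j,\tag{1}$$
where $D_{\max}$ is the largest distance. The edge formulation [15] adds a variable for each pair. The telescopic formulation adds a variable for each distinct distance, as is done in [17] for $p$-dispersion. In [13], bounds obtained from the larger models are used to strengthen the smaller ones. Yet even the smallest of these models has $\Theta(n^2)$ constraints in the worst case. The same is true of the compact $p$-center models in [1, 5].

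Some neighboring problems avoid this quadratic growth. A sum over the selected pairs can be linearized with $O(n)$ inequalities [6]. A *fixed* minimum separation can be imposed with $n$ aggregated inequalities [14], and the edges of any graph can be separated from all other binary vectors with $2n$ inequalities [8]. These constructions do not give the value of a minimum that ranges over $\binom n2$ unrelated numbers. Simulating a circuit gate by gate [11, 19] does not help for arbitrary distances either, because each gate carries only a bounded number of coefficients (see Remark 2). Lower bounds for integer programs without auxiliary variables are studied in [9, 11]. To our knowledge, the number of constraints required by max-min dispersion has not been examined.

In this work, we determine that number up to constant factors, both with and without auxiliary variables. We also give subquadratic formulations with moderate coefficients. Table 1 summarizes the results.

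**TABLE 1** Worst-case number of inequalities when only $x$ is integer

| Distances | Auxiliary variables | Bound | Propositions |
|---|---|---|---|
| Arbitrary | None | $\Theta(n^2)$ | 3 |
| Euclidean, fixed dimension $q\ge2$, bound ratio $R\ge 25$ | None | $\Theta(n\min\{n,R^q\})$ | 4, 5 |
| Arbitrary | Continuous | $\Theta(n)$, unrestricted coefficients | 2, 6 |
| Arbitrary | Continuous | $O(n^{4/3}\log^{1/3}n)$, moderate coefficients | 9 |
| Squared Euclidean, fixed dimension | Continuous | $\Theta(n)$, with $O(n)$ nonzeros | 2, 11 |

We first fix the definitions and prove a general lower bound (Section 2). We then study four types of formulations (Section 3), and close with the limitations of the results and some open questions (Section 4).

## 2 | GENERAL RESULTS

As in [13], we assume that $c_i<B$ for all $i$. Hence the support $S$ of every $x\in X$ has at least two elements. Our constructions use no other property of $X$, so they also apply to $p$-dispersion and to models with side constraints.

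The feasible set of the Kuby formulation is
$$X_K=\{(m,x): x\in X,\ m\le\delta(x)\}.$$
Given bounds $\underline D\le\overline D$ on the optimal value, the feasible set of the strengthened model $K(\overline D,\underline D)$ of [13] is
$$X_K(\overline D,\underline D)=\{(m,x)\in X_K: m\le \overline D,\ \delta(x)\ge\underline D\}.$$

A *formulation* of either set is a finite system of linear inequalities in $m$, $x$ and continuous variables $y$ with the following property: for all $x\in X$ and $m\in\mathbb R$, the point $(m,x)$ belongs to the set if and only if some $y$ satisfies the system. The formulation is *natural* if it has no $y$ variables. Its *size* is its number of inequalities. Bounds on $y$ are counted, and an equation counts twice. The condition $x\in X$ is imposed separately and is not counted.

**Remark 1.** A formulation of $X_K$ gives one of $X_K(\overline D,\underline D)$ with one more variable and three more inequalities. We rename $m$ as $m'$ and add $m\le m'$, $m\le\overline D$ and $m'\ge\underline D$. Thus, when auxiliary variables are allowed, it is enough to formulate $X_K$.

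We repeatedly use the following standard linearization [6].

**Proposition 1.** *If $b\in\{0,1\}$ and $0\le g\le M$, then $z=bg$ is the only solution of*
$$0\le z\le Mb,\qquad g-M(1-b)\le z\le g.$$

*Proof.* For $b=0$ the system reduces to $z=0$, and for $b=1$ to $z=g$. ∎

We call this system a *product*. A variable is *determined* by a system if, for each $x\in X$, the system is feasible and the variable has the same value in all its solutions. A determined variable with values in $\{0,1\}$ can play the role of $b$ without being declared integer. In particular, the conjunction $bb'$ and the disjunction $b+b'-bb'$ of two such variables cost one product.

Next, we show that no choice of auxiliary variables or coefficients gives sublinear size.

**Proposition 2.** *For each $n\ge4$, there is an instance on a line for which every formulation of $X_K$ has size at least $\lfloor n/2\rfloor-1$. The same holds when the distances are squared.*

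*Proof.* Let $k=\lfloor n/2\rfloor-1$. For $l=1,\dots,k$, place two *twins* at $3l$ and $3l+1$. Place the remaining two or three nodes at distinct points of $\{0,-3,-6\}$. Take unit capacities and $B=2$. Twins are at distance 1 from each other, and all other distances are larger.

Suppose that a formulation has size less than $k$, and let $A$ be the matrix of its coefficients on the $2k$ twin variables. We claim that some $v\in\ker A$ is positive on both twins of some pair. Otherwise, the projection of $\ker A$ onto the two coordinates of each pair is a proper subspace of $\mathbb R^2$. Each pair then supports a nonzero vector orthogonal to $\ker A$. These $k$ vectors are linearly independent and lie in the row space of $A$, which is impossible.

Extend $v$ by zeros. Let $x$ select the twins $i$ with $v_i>0$ and all the nodes that are not twins. Then $\delta(x)=1$. For small $\eta>0$, every twin coordinate of $\tilde x=x-\eta v$ lies in $[0,1)$. Rounding the coordinates independently expresses $\tilde x$ as a convex combination of points $x'\in X$, with positive weight on the point that selects no twin. That point has dispersion greater than 1, and all the others have dispersion at least 1.

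Averaging solutions $(\delta(x'),x',y')$ of the system gives a solution $(\tilde m,\tilde x,\tilde y)$ with $\tilde m>1$. Since $Av=0$, the point $(\tilde m,x,\tilde y)$ is also a solution. This contradicts $\delta(x)=1$. ∎

**Remark 2.** For arbitrary real distances, the number of nonzero coefficients, including right-hand sides, cannot be subquadratic. Take unit capacities, $B=2$ and algebraically independent distances. Fixing $x$ to select only $i$ and $j$ gives a linear program with value $d_{ij}$. Hence every $d_{ij}$ lies in the field generated by the coefficients, and there are at least $\binom n2$ nonzero ones. A formulation of subquadratic size must therefore have dense rows on these instances.

## 3 | FORMULATIONS AND LOWER BOUNDS

We begin in the space of the Kuby model. We then introduce auxiliary variables to reduce the number of inequalities, first with unrestricted coefficients and then with moderate ones. Finally, we use geometry to reduce the number of nonzeros.

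### 3.1 | Natural formulations

In its own space, model (1) is close to the smallest possible.

**Proposition 3.** *Take $n\ge4$, unit capacities and $B=3$. Suppose that all distances involving node 1 or node 2 are at least $2\Delta$, and that all other distances lie in $(0,\Delta]$. Then every natural formulation of $X_K$ has size at least $\binom{n-2}{2}$.*

*Proof.* For $3\le i<j$, the selection $\{1,2,i,j\}$ has dispersion $d_{ij}$. Hence the formulation contains an inequality $m\le f(x)$ whose right-hand side equals $d_{ij}$ at this selection. We say that the inequality *covers* $ij$. For $x_1=x_2=1$, write $f(x)=f_0-\sum_{l\ge3}\alpha_lx_l$. Then
$$d_{ij}=f_0-\alpha_i-\alpha_j\quad\text{for each covered pair } ij.\tag{2}$$
Validity at $\{1,2,j\}$ gives $f_0-\alpha_j\ge2\Delta$, so $\alpha_i\ge2\Delta-d_{ij}\ge\Delta$. The same bound holds for every endpoint of a covered pair. If $ij$ is covered and $l\notin\{i,j\}$ is an endpoint of another covered pair, then
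$$f\text{ takes the value } d_{ij}-\alpha_l\le0\text{ at }\{1,2,i,j,l\}.\tag{3}$$
This selection has positive dispersion, which contradicts validity. Thus each inequality covers at most one pair. ∎

Such instances exist even on a line. In [13], the bounds $\overline D$ and $\underline D$ serve to strengthen the relaxation. We now show that, for Euclidean distances, they also govern the size of the model. Let $\underline D>0$ and $R=\overline D/\underline D$.

**Proposition 4.** *For Euclidean distances in fixed dimension $q$, the set $X_K(\overline D,\underline D)$ has a natural formulation of size $O(n\min\{n,R^q\})$.*

*Proof.* Partition $\mathbb R^q$ into half-open cubes of side $\underline D/\sqrt q$. Let $\mathcal C$ be the resulting partition of $V$ into nonempty sets. Impose $m\le\overline D$ and $\sum_{j\in C}x_j\le1$ for all $C\in\mathcal C$. For each $C\in\mathcal C$ and $i\notin C$ with $\min_{j\in C}d_{ij}<\overline D$, add
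$$x_i+\sum_{j\in C:\,d_{ij}<\underline D}x_j\le1,\tag{4}$$
$$m\le\overline D-\sum_{j\in C}(\overline D-d_{ij})^+x_j+\overline D(1-x_i).\tag{5}$$
Two nodes of the same set $C$ are at distance less than $\underline D$. Hence the inequalities that do not involve $m$ hold exactly when $\delta(x)\ge\underline D$. In that case, each $C$ has at most one selected node. If $i$ and some $j\in C$ are selected, then (5) reads $m\le\min\{\overline D,d_{ij}\}$. Otherwise it follows from $m\le\overline D$. The formulation is therefore correct.

Each node $i$ is paired with at most $\min\{n,(2R\sqrt q+2)^q\}$ sets $C$, which gives the size. ∎

For distances satisfying the triangle inequality, the polynomial-time algorithm of [16] finds a feasible selection whose dispersion is at least half the optimal value. Taking this dispersion as $\underline D$, and $\overline D=2\underline D$, we obtain the following.

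**Corollary 1.** *For Euclidean distances between distinct points in fixed dimension, one can compute in polynomial time valid bounds for which $X_K(\overline D,\underline D)$ has a natural formulation of size $O(n)$.*

The dependence on $R$ in Proposition 4 cannot be improved.

**Proposition 5.** *Fix $q\ge2$. For all $n\ge4$ and $R\ge25$, there is a Euclidean instance in $\mathbb R^q$, with valid bounds $\underline D=1$ and $\overline D=R$, for which every natural formulation of $X_K(\overline D,\underline D)$ has size $\Omega(n\min\{n,R^q\})$.*

*Proof.* Let $\Delta=R/5$, and take unit capacities and $B=3$. Place nodes 1 and 2 at $\pm(R/2,0,\dots,0)$. The number of points of $2\mathbb Z^q$ with norm at most $\Delta/2-1/4$ is at least two and is $\Omega(R^q)$. Let $G$ be the minimum of this number and $n-2$, and let $h=\lfloor(n-2)/G\rfloor$. Around each of $G$ such lattice points, place a *group* of $h$ or $h+1$ nodes in the ball of radius $1/4$, using $n-2$ nodes in total.

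Choose these positions independently and uniformly at random. With probability one, they are distinct and every even cycle on nodes $3,\dots,n$ has a nonzero alternating sum of edge lengths. Indeed, as a function of one of its points $p$, such a sum is $\|p-p'\|-\|p-p''\|$ plus a constant, with $p'\ne p''$. For $q\ge2$, the level sets of this function have measure zero. Fix positions with these properties.

The instance satisfies the hypotheses of Proposition 3, and its optimal value lies in $[2\Delta,R]$, so the bounds are valid. Nodes in different groups are more than 1 apart. From now on we consider only pairs with endpoints in different groups. There are at least $\binom G2h^2$ of them, and each must be covered by some inequality, as in the proof of Proposition 3.

If the pairs covered by one inequality met three groups, then (3) would hold for nodes $i,j,l$ in three different groups. This is impossible, since $\{1,2,i,j,l\}$ has dispersion at least $1=\underline D$. The covered pairs therefore form a bipartite graph between two groups. By (2), a cycle in this graph would have alternating sum zero. Hence the graph is a forest and has at most $2h+1\le3h$ edges.

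Since $G\ge2$ and $Gh\ge(n-2)/2$, the size of the formulation is at least $G(G-1)h/6\ge G(n-2)/24$. ∎

### 3.2 | Pointer formulation

We return to arbitrary distances. If one endpoint of a closest selected pair were known, $n$ inequalities would be enough to express the dispersion. We use a continuous vector $a$ to point at such a node, and force it to be a unit vector.

Sort the pairs $i<j$ by nondecreasing distance, breaking ties arbitrarily. Let $w_{ij}=2^{-r}$ if $ij$ is in position $r$. Geometric weights are a classical way to turn bottleneck comparisons into comparisons of sums (see, e.g., [3]). On their own, they do not give the value $\delta(x)$. We use them as the objective of an inner linear program over $a$, whose optimality we impose by linear constraints, as is common in bilevel optimization:

$$\sum_{i\in V}a_i=1,\qquad 0\le a_i\le x_i,\qquad\forall i\in V,\tag{6}$$
$$g_j\le\sum_{i<j}w_{ij}a_i,\qquad g_j\le x_j,\qquad\forall j\in V,\tag{7}$$
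$$\sum_{j\in V}g_j\ge\sum_{j>i}w_{ij}x_j+x_i-1,\qquad\forall i\in V,\tag{8}$$
$$m\le\sum_{i<j}d_{ij}a_i+D_{\max}\Big(1-x_j+\sum_{i\ge j}a_i\Big),\qquad\forall j\in V.\tag{9}$$

**Proposition 6.** *For every distance matrix, (6)–(9) is a formulation of $X_K$ of size $6n+2$, with $2n$ continuous auxiliary variables.*

*Proof.* Fix $x\in X$ with support $S$. Let $i^*<j^*$ be the first pair of the sorted list contained in $S$, so that $d_{i^*j^*}=\delta(x)$. For $i\in S$, put
$$s_i=\sum_{j\in S:\,j>i}w_{ij}.$$
If $i\ne i^*$, then $s_i$ is a finite sum of distinct powers of two, all smaller than $w_{i^*j^*}$. Hence
$$s_i<w_{i^*j^*}\le s_{i^*},\qquad\forall i\in S\setminus\{i^*\}.\tag{10}$$

Let $(a,g)$ satisfy (6)–(8). Outside $S$ we have $a_i=0$ and $g_j\le0$. Using (8) for $i^*$ and then (7), we obtain
$$s_{i^*}\le\sum_{j\in V}g_j\le\sum_{j\in S}\sum_{i<j}w_{ij}a_i=\sum_{i\in S}a_is_i.$$
By (6) and (10), $a$ must be the unit vector of $i^*$.

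Conversely, this unit vector is feasible. Take $g_j=w_{i^*j}x_j$ for $j>i^*$ and $g_j=0$ otherwise. Then (6) and (7) hold, and $\sum_jg_j=s_{i^*}$. Inequality (8) holds for $i\in S$ by (10). For $i\notin S$ its right-hand side is negative, because the weights sum to less than 1.

For this $a$, inequality (9) reads $m\le d_{i^*j}$ if $j\in S$ and $j>i^*$. For every other $j$, its right-hand side is at least $D_{\max}$. Thus (9) is equivalent to $m\le d_{i^*j^*}=\delta(x)$.

Finally, (6), (7), (8) and (9) contribute $2n+2$, $2n$, $n$ and $n$ inequalities, respectively. ∎

The order of summation is what makes this work. Each term $a_is_i$ is a product of two continuous quantities. When the same sum is grouped by $j$, each term has the binary factor $x_j$ and can be linearized exactly. Together with Proposition 2, we obtain the following.

**Corollary 2.** *The worst-case minimum size of a formulation of $X_K$ is $\Theta(n)$.*

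**Example 1.** In Example 2 of [13], the pairs can be sorted as $15,24,45,13,25,34,23,12,14,35$. For $S=\{1,3,4\}$, we have $s_1=2^{-4}+2^{-9}$, $s_3=2^{-6}$ and $s_4=0$. Constraints (6)–(8) force $a_1=1$. The only inequalities (9) that can restrict $m$ are $m\le d_{13}=3$ and $m\le d_{14}=9$.

The analogy between the CDP and the $p$-center problem noted in [13] extends to this construction.

**Proposition 7.** *For nonzero binary $x$ with support $S$, the $p$-center condition $m\ge\max_{i\in V}\min_{j\in S}d_{ij}$, where $d_{ii}=0$, can be expressed with $7n+4$ inequalities and continuous auxiliary variables.*

*Proof.* Define $w$ as above, now sorting all $n^2$ ordered pairs, and let $s_i=\sum_jw_{ij}x_j$. Take nonnegative vectors $a,b,g$ with $\sum_ia_i=\sum_jb_j=1$ and $b\le x$. Impose
$$g_j\ge\sum_iw_{ij}a_i+x_j-1\quad\forall j,\qquad \sum_jg_j\le s_i\quad\forall i,\qquad m\ge\sum_jd_{ij}b_j-D_{\max}(1-a_i)\quad\forall i.$$
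For each $i$, consider the first pair $(i,j)$ of the list with $j\in S$. Let $i^*$ be the node for which this pair comes last. Then $i^*$ is a node farthest from $S$. As in (10), it is the unique minimizer of $s_i$.

The constraints give $\sum_ia_is_i\le\sum_jg_j\le s_{i^*}$, so $a$ is the unit vector of $i^*$. This vector is feasible with $g_j=w_{i^*j}x_j$. The remaining constraints can be satisfied exactly when $m\ge\min_{j\in S}d_{i^*j}$. ∎

### 3.3 | Block formulation

The pointer formulation has polynomial encoding length, but its weights have up to $\binom n2$ bits. We now avoid such coefficients. We first locate a short block of the sorted list that contains the closest selected pair, and then impose (1) on that block only. The following test for zero uses the same change in the order of summation.

**Proposition 8.** *Let $\xi_1,\dots,\xi_N$ be determined variables with values in $\{0,1\}$. For $r=1,\dots,t$, let*
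$$Q_r=\sum_{i\in V}\sum_{l=1}^NA_{ril}\,x_i\xi_l,\qquad A_{ril}\in\{0,1\}.$$
*There is a system of size $O(tn+N)$ that determines variables $\lambda_r$ equal to 1 if $r$ is the first index with $Q_r>0$, and to 0 otherwise. Its coefficients are integers of absolute value $O(tn+N)$.*

*Proof.* With $tn$ products, we determine all the values $Q_r=\sum_ix_i\big(\sum_lA_{ril}\xi_l\big)$. Introduce variables $v_r\in[0,1]$ and the $tn$ products $z_{ri}=x_iv_r$. With $N$ further products, we can express
$$\sum_rv_rQ_r=\sum_l\xi_l\Big(\sum_{r,i}A_{ril}z_{ri}\Big).$$
Each of these products has one factor with values in $\{0,1\}$, and the other lies between 0 and $\max\{tn,N\}$. By Proposition 1, they are exact for every choice of $v$.

Now impose $v_r\ge1-Q_r$ for all $r$, and $\sum_rv_rQ_r\le0$. Since the $Q_r$ are nonnegative integers, the only solution has $v_r=1$ when $Q_r=0$, and $v_r=0$ otherwise. The values $\lambda_r=(1-v_r)\prod_{r'<r}v_{r'}$ then cost $O(t)$ products in total. ∎

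**Proposition 9.** *For every distance matrix, $X_K$ has a formulation of size $O(n^{4/3}\log^{1/3}n)$ in which each coefficient is, up to sign, a distance or an integer of absolute value $O(n^2)$.*

*Proof.* Let $t=\lceil(n\log n)^{1/3}\rceil\le n$ and $E=\lceil\binom n2/t^2\rceil$. Cut the sorted list of pairs into $t^2$ consecutive blocks with at most $E$ pairs each. Index the blocks lexicographically by $\beta=(k,r)\in\{1,\dots,t\}^2$. Fix $x\in X$, and let $\beta^*=(k^*,r^*)$ be the first block that has a pair contained in $S$.

*Finding the block.* Apply Proposition 8 with $\xi=x$, letting $Q_k$ count the selected pairs in blocks $(k,1),\dots,(k,t)$. This determines the unit vector $\lambda$ of $k^*$.

Next, form the $tn$ products $\xi_{kj}=\lambda_kx_j$. Apply Proposition 8 again, with $A_{r,i,(k,j)}=1$ exactly when $i<j$ and the pair $ij$ lies in block $(k,r)$. Now $Q_r$ counts the selected pairs in block $(k^*,r)$, so we obtain the unit vector $\lambda'$ of $r^*$. The products $\Lambda_{(k,r)}=\lambda_k\lambda'_r$ form the unit vector of $\beta^*$. So far we have used $O(tn)$ inequalities. Splitting an index in two in this way is in the spirit of Lupanov's table look-up (see [8, 10]).

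*Reading the block.* Pad each block to exactly $E$ entries with arbitrary pairs. Let $i(\beta,e)$ and $j(\beta,e)$ be the endpoints of entry $e$ of block $\beta$. We need the $2E$ values $x_{i(\beta^*,e)}$ and $x_{j(\beta^*,e)}$. We obtain them from a connection network of the kind studied in [18].

Let $W$ be the least power of two with $W\ge\max\{n,2E\}$. Take $W$ wires carrying $x_1,\dots,x_n$ and zeros. The Beneš network [2] is a fixed acyclic network of $O(W\log W)$ two-wire switches that can be set to realize any permutation of the wires. We use three stages.

1. A Beneš network moves each required input to the start of its own run of consecutive wires. The length of the run is the number of times that the input is required.
2. Going through the wires in order, each wire either keeps its value or copies the new value of the preceding wire. This fills the runs.
3. A second Beneš network moves the copies to the required outputs.

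The whole network consists of $O(W\log W)$ operations of the form $\sigma u+(1-\sigma)u'$, where $\sigma$ is a control bit and $u,u'$ are wire values. Each operation costs two products. For every block $\beta$, fix a setting $\sigma(\beta)$ of each control bit so that the network delivers the values required by $\beta$. Impose $\sigma=\sum_\beta\sigma(\beta)\Lambda_\beta$. All wire values are then determined, and the outputs are those required by $\beta^*$.

*Bounding $m$.* Let $\eta_e$ be the product of the two outputs for entry $e$. Impose
$$m\le\sum_\beta d_{i(\beta,e)j(\beta,e)}\Lambda_\beta+D_{\max}(1-\eta_e),\qquad e=1,\dots,E.$$
These inequalities say that $m\le d_{ij}$ for each selected pair of the padded block $\beta^*$, and they are otherwise redundant. That block contains a closest selected pair, so they are equivalent to $m\le\delta(x)$.

The total size is $O(tn+(n+E)\log n)=O(n^{4/3}\log^{1/3}n)$. The bound on the coefficients follows from $tn\le n^2$. ∎

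### 3.4 | Multilevel formulation

By Remark 2, a sparse formulation requires structure in the distances. In this subsection, the nodes are distinct points $p_1,\dots,p_n\in\mathbb R^q$, with $q$ fixed, and
$$d_{ij}=\|p_i-p_j\|_2^2.$$
Squaring the distances does not change the optimal selections. After a translation, we may assume that all coordinates are nonnegative. Unlike Corollary 1, the construction below uses no bounds on the optimal value, and is independent of the capacities and the demand. It borrows the well-separated pairs of [4] and the upward and downward passes of the fast multipole method [7].

For $s\in\mathbb Z$, a *cell* of level $s$ is a cube $2^s(z+[0,1)^q)$, with $z\in\mathbb Z^q$, that contains a node. The *offset* $\tau$ from one cell to another of the same level is the difference of their vectors $z$. If the two cells contain $p_i$ and $p_j$, then
$$\Big|\,\|\tau\|_\infty-2^{-s}\|p_i-p_j\|_\infty\Big|<1.\tag{11}$$
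Fix an integer $L\ge5\sqrt q+1$. A *link* is an ordered pair of cells of the same level with $2\le\|\tau\|_\infty\le L$. The following count is standard for well-separated pairs, and we include a proof for completeness.

**Proposition 10.** *For fixed $q$ and $L$, the number of links over all levels is $O(n)$.*

*Proof.* We measure distances in the maximum norm. Choose nested sets of nodes $N_{s+1}\subseteq N_s$ such that $N_s$ is maximal with pairwise distances at least $2^s$. This is done by starting from a single node for large $s$ and extending. Fix an integer $\kappa$ with $2^\kappa\ge L+2$.

For a link of level $s$, take one node in each cell. By (11), their distance lies strictly between $2^s$ and $(L+1)2^s$. Replace each by a node of $N_{s-1}$ at distance less than $2^{s-1}$. The two replacements are distinct and less than $2^{s+\kappa}$ apart. Hence one of them is not in $N_{s+\kappa}$, and we charge the link to it.

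A node belongs to $N_{s-1}\setminus N_{s+\kappa}$ for at most $\kappa+1$ values of $s$. For each such $s$, both cells of any link charged to the node lie within distance $(L+3)2^s$ of it. Each node is therefore charged $O(1)$ times. ∎

**Proposition 11.** *For squared Euclidean distances between distinct points in fixed dimension, $X_K$ has a formulation with $O(n)$ nonzero coefficients, each of absolute value $O(n(1+\max_j\|p_j\|_2^2))$.*

*Proof.* Fix $x\in X$. Call a cell *occupied* if it contains a selected node, and call a link *short* if $\|\tau\|_\infty\le4$. Each pair $ij$ has a level $s$ with $2\le2^{-s}\|p_i-p_j\|_\infty<4$. By (11), its cells at that level form a short link. Let $s^*$ be the smallest level at which a short link joins two occupied cells.

By the minimality of $s^*$, all selected pairs satisfy $\|p_i-p_j\|_\infty\ge2\cdot2^{s^*}$. By (11), some selected pair satisfies $\|p_i-p_j\|_\infty<5\cdot2^{s^*}$. Thus a closest selected pair has Euclidean distance less than $5\sqrt q\,2^{s^*}$. Using (11) again, we conclude that

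- each cell of level $s^*$ contains at most one selected node, and
- the cells of level $s^*$ that contain a closest selected pair form a link.

The node sets of all cells form a laminar family that includes $V$ and the singletons. Its distinct members form a tree $\mathcal T$ with at most $2n-1$ vertices.

*Upward pass.* For each $C\in\mathcal T$, determine the vector
$$\Phi_C=\sum_{j\in C}x_j\,(1,\,p_j,\,\|p_j\|_2^2)$$
as the sum of the vectors of its children. Determine also the indicator $o_C$ that $C$ contains a selected node, as the disjunction of the indicators of its children.

*Finding the level.* For each short link, form the conjunction of the indicators of its two cells. Take running disjunctions of these values, with the links sorted by level. Their increments from one level to the next determine variables $\lambda_s$ that equal 1 for $s=s^*$ and 0 otherwise. We put $\lambda_s=0$ at levels without short links.

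*Downward pass.* For each link of level $s$ whose second cell has node set $C'$, form the componentwise product $\lambda_s\Phi_{C'}$. Proposition 1 applies with $M=\sum_j(1+\|p_j\|_2^2)$. For each $C\in\mathcal T$ and each $\tau$ with $2\le\|\tau\|_\infty\le L$, impose
$$\Psi_{C,\tau}=\Psi_{\operatorname{parent}(C),\tau}+\sum\lambda_s\Phi_{C'}.$$
Here the sum runs over the links with offset $\tau$ whose first cell has node set $C$, and the parent term is zero at the root.

At a leaf $\{i\}$, only level $s^*$ contributes. Therefore $\Psi_{\{i\},\tau}=(1,p_j,\|p_j\|_2^2)$ if the cube of level $s^*$ at offset $\tau$ from the cell of $i$ contains a selected node $j$. Otherwise this vector is zero.

*Bounding $m$.* For each $i$ and $\tau$, write $\Psi_{\{i\},\tau}=(\psi^0,\psi^1,\psi^2)$, with $\psi^1\in\mathbb R^q$, and impose
$$m\le\|p_i\|_2^2\,\psi^0-2p_i\cdot\psi^1+\psi^2+D_{\max}(2-x_i-\psi^0).\tag{12}$$
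If the vector is zero, the right-hand side is at least $D_{\max}$. Otherwise, (12) reads $m\le d_{ij}+D_{\max}(1-x_i)$ for a selected node $j\ne i$. All these inequalities hold when $m\le\delta(x)$. The one associated with a closest selected pair reads $m\le\delta(x)$.

There are $O(1)$ offsets. Each link, and each vertex and edge of $\mathcal T$, contributes $O(1)$ nonzeros. Proposition 10 completes the count. ∎

So far we have not controlled the LP relaxation, in which $x\in X$ is replaced by $x\in[0,1]^n$ and $\sum_ic_ix_i\ge B$. We now compare it with that of the telescopic formulation $T(D_{\max},D_{\min})$, which is at least as strong as the corresponding Kuby and edge formulations [13].

If $D_1<\dots<D_K$ are the distinct distances, the telescopic relaxation has the constraints $0\le u_1\le\dots\le u_{K-1}\le1$, the constraints $x_i+x_j\le1+u_k$ for $d_{ij}=D_k$ with $k<K$, and
$$m\le D_K-\sum_{k<K}(D_{k+1}-D_k)u_k.$$
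Taking each $u_k$ as small as possible, the largest value of $m$ allowed at $x$ is
$$F(x)=\int_0^{D_{\max}}\big(1-U_x(r)\big)\,dr,\qquad U_x(r)=\max\big(\{0\}\cup\{x_i+x_j-1: i<j,\ d_{ij}\le r\}\big).$$

**Proposition 12.** *Under the assumptions of Proposition 11, and for each fixed $\varepsilon>0$, there is a formulation of $X_K$ with $O(n)$ nonzeros whose LP relaxation implies $m\le(1+\varepsilon)F(x)$. In particular, its LP bound is at most $1+\varepsilon$ times that of $T(D_{\max},D_{\min})$ on the same squared distances, for all capacities and demands.*

*Proof.* Choose an integer $L'\ge2$ with $(1+2\sqrt q/(L'-1))^2\le1+\varepsilon$. Enlarge $L$, if necessary, so that $L\ge2L'$. Call a link *long* if $\|\tau\|_\infty\ge L'$, and let its *value* be the largest $d_{ij}$ between its two cells.

By (11), each pair $ij$ lies in a long link, namely at the level where $L'\le2^{-s}\|p_i-p_j\|_\infty<2L'$. The two cells have Euclidean diameter at most $\sqrt q\,2^s$ and are at least $(L'-1)2^s$ apart. The value of this link is therefore at most $(1+\varepsilon)d_{ij}$.

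Let $E_1<\dots<E_H=D_{\max}$ be the values of the long links. To the formulation of Proposition 11, add variables $\mu_C$ for $C\in\mathcal T$, with $\mu_{\{i\}}\ge x_i$ and $\mu_{\operatorname{parent}(C)}\ge\mu_C$. Add also variables $0\le v_1\le\dots\le v_H\le1$ and the inequalities
$$\mu_C+\mu_{C'}\le1+v_k\quad\text{for each long link with node sets } C,C'\text{ and value }E_k,\tag{13}$$
$$m\le E_H-\sum_{k<H}(E_{k+1}-E_k)v_k.\tag{14}$$
This adds $O(n)$ nonzeros.

For $x\in X$, let $E^*$ be the smallest value of a long link between occupied cells. Then $E^*\ge\delta(x)$. Take $\mu_C=o_C$, and let $v_k$ be 1 if $E_k\ge E^*$ and 0 otherwise. The new constraints on $\mu$ and $v$ hold, and the right-hand side of (14) is $E^*$. Thus the system is still a formulation of $X_K$.

Now consider a fractional solution. Let $v(r)=v_k$ for $E_k\le r<E_{k+1}$, and $v(r)=0$ for $r<E_1$. If $r<D_{\max}$ and $d_{ij}\le r/(1+\varepsilon)$, then $ij$ lies in a long link of value at most $r$. By (13), $x_i+x_j-1\le v(r)$. Hence $v(r)\ge U_x(r/(1+\varepsilon))$. Since $U_x\le1$, inequality (14) gives
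$$m\le\int_0^{D_{\max}}\big(1-v(r)\big)\,dr\le(1+\varepsilon)\int_0^{D_{\max}/(1+\varepsilon)}\big(1-U_x(r)\big)\,dr\le(1+\varepsilon)F(x).\qquad∎$$

## 4 | CONCLUDING REMARKS

We have shown that the quadratic size of the Kuby model is unavoidable in its own variables, and that $2n$ continuous variables reduce it to the optimal linear order for every distance matrix. For Euclidean instances in fixed dimension $q\ge2$, the ratio between the available bounds determines the worst-case size of a natural formulation. For squared Euclidean distances in fixed dimension, a linear number of nonzeros is compatible with exactness and with nearly the strength of the basic telescopic model.

These results concern size. We have run no computational experiments and make no claim about solution times. The weights of the pointer formulation are unsuitable for floating-point solvers, and the constants in Section 3.4 are large. We also give no guarantee on the LP bounds of the pointer and block formulations. The model of Corollary 1 is the simplest to test in practice, since it needs only two bounds and a grid.

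Two questions remain open. The first is whether linear size can be reached for arbitrary distances with moderate coefficients, where our bounds are $\Omega(n)$ and $O(n^{4/3}\log^{1/3}n)$. The second is whether arbitrary distances admit formulations of size $O(n^{2-\gamma})$, for some $\gamma>0$, with the guarantee of Proposition 12.
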